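\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
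\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\title{The free energy of spin glasses with random literals,\\uniformly in the arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Ising spin glasses made of a linear number of independent
clauses, each of which applies a random function to randomly chosen
spins with uniformly random signs. We prove that the free energy
converges to a variational formula of M\'ezard--Parisi type. The
convergence is uniform over any family of clauses whose value at a
random input has uniformly bounded exponential moments of every order.
No convexity is assumed, and the arity may grow with the number of
spins at any rate. Diluted models with random signs, the Ising
perceptron and the random energy model are thus governed by one
formula, and the optimal value per variable of a random constraint
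satisfaction problem converges uniformly over all Boolean predicates.
As an application, we show that among predicates with a given mean and
vanishing influences, this value is asymptotically smallest for linear
thresholds and largest for noise sensitive predicates, at every clause
density.
\end{abstract}

\section{The model and the statement}

Panchenko's cavity construction \cite{Note} admits countably many
clause types, provided that their sizes are summable against the square
of the arity. This weight controls the clauses that meet a new site. It
also forces the diluted random energy model (REM) of \cite{MPformula}
to become weak as its arity grows, and it excludes models in which
clauses of order one read a growing number of spins. The perceptron and
Derrida's REM \cite{Derrida} arise from the two simplest such clauses,
majority and parity. In this paper we determine the free energy of
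clauses with random signs without any condition on the arity.

Earlier results treat these regimes separately. The M\'ezard--Parisi
formula \cite{MP01} was proved in \cite{OAdil,MPformula} for models of
fixed arity that admit the interpolation bound of \cite{FL,PT}, and the
underlying ansatz was proved in general in \cite{Ansatz}. The free
energy of the Ising perceptron was found in \cite{OAper}; see
\cite{CM} for related models. Models whose clause values are
independent across configurations were solved in \cite{BK}. Arbitrary
predicates of fixed arity were compared with mixed $p$-spin models, in
the limit of large density, in \cite{JMSS}. A general clause of large
arity can depend at the same time on a few influential arguments, on
low-degree polynomials of the others, and on a part that is noise
sensitive in the sense of \cite{BKS}.

Our main step, Proposition~\ref{prop:REM}, separates these effects by a
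random restriction at a suitable scale. The free energy becomes that of
an REM placed on top of a diluted model of bounded arity. The clauses
of this diluted model satisfy no positivity condition, and the argument
needs its free energy to be differentiable. We obtain its limit and
the differentiability from a variational formula in dual form. The
general result is Theorem~\ref{thm:main}, and its application to
Boolean predicates is Theorem~\ref{thm:majority}.

\paragraph{Acknowledgement about the use of AI.}
The proofs and the text were produced by Claude, an AI system.

\subsection{Clauses of arbitrary arity}

A \emph{clause} consists of a random integer $d\ge1$ and a random
function $\theta:\{-1,1\}^d\to\mathbb R$. A \emph{placement} of the
clause on $\Sigma_N=\{-1,1\}^N$ is
\[
 \theta[\sigma]=\theta(\eps_1\sigma_{i_1},\ldots,\eps_d\sigma_{i_d}),
\]
where the signs $\eps_a\in\{-1,1\}$ and the indices
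$i_a\in\{1,\ldots,N\}$ are independent and uniform. Indices may repeat,
so $d$ may exceed $N$. Fix a density $\lambda>0$, and write $\pi(t)$
for a Poisson variable of mean $t$. Using independent copies of the
clause and of its placement, set
\begin{equation}\label{eq:model}
 H_N(\sigma)=\sum_{j=1}^{\pi(\lambda N)}\theta_j[\sigma],\qquad
 F_N(\theta)=\frac1N\E\log\sum_{\sigma\in\Sigma_N}e^{H_N(\sigma)}.
\end{equation}
Let $\Av$ denote the uniform average over the arguments of a function
on a cube. We consider families $\cC$ of clauses such that
\begin{equation}\label{eq:moments}
 K(t):=\sup_{\theta\in\cC}\E\Av e^{t|\theta|}<\infty
 \qquad\text{for every }t>0.
\end{equation}
For instance, $\cC$ may consist of all clauses with $|\theta|\le B$.

\subsection{The functional}

Fix a depth $L\ge1$ and put $m_l=l/L$. A \emph{chain} is a random
sequence $\omega=(\omega_0,\ldots,\omega_L)$, and $\omega_l$ is said to
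be at level $l$. Independent chains are merged level by level. Let
$\E_l$ be the conditional expectation given the levels $0,\ldots,l$.
For a function $X$ of a chain, define
\begin{equation}\label{eq:recursion}
 X_L=X,\qquad X_{l-1}=\frac1{m_l}\log\E_{l-1}e^{m_lX_l},\qquad
 \cR X=\E X_0.
\end{equation}

A \emph{trial} $\tau=(L,\gamma,u)$ consists of a depth, a number
$\gamma\ge0$, and a bounded Borel function $u$ on
$\{-1,1\}\times[0,1]^{L+1}$. Its cavity field is
\begin{equation}\label{eq:field}
 A(x)=\sum_{j=1}^{\pi(\gamma)}u(\eps_jx;\omega^j).
\end{equation}
Here the $\omega^j$ are independent chains of independent uniform
variables, the count and the uniform signs $\eps_j$ are at level $0$,
and $x$ is a uniform sign at level $L$. With independent copies
$A_i(x_i)$ of $A(x)$, define the site term and the clause term by
\begin{align}
 \cS(\tau)&=\Psi(\gamma)-\gamma\Psi'(\gamma),\qquad
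   \text{where }\Psi(\gamma)=\log2+\cR A(x),\label{eq:site}\\
 \cE_\tau(\theta)&=\cR\Bigl[\theta(x_1,\ldots,x_d)+\sum_{i\le d}A_i(x_i)\Bigr]
       -\cR\Bigl[\sum_{i\le d}A_i(x_i)\Bigr].\label{eq:clause}
\end{align}
The difference \eqref{eq:clause} is computed for fixed $(d,\theta)$ and
then averaged. The site term does not depend on the model. Put
\begin{equation}\label{eq:functional}
 \cP(\theta)=\inf_\tau\bigl(\cS(\tau)+\lambda\cE_\tau(\theta)\bigr).
\end{equation}

\begin{theorem}[Uniform variational formula]\label{thm:main}
For every $\lambda>0$ and every family $\cC$ satisfying
\eqref{eq:moments},
\[
 \lim_{N\to\infty}\ \sup_{\theta\in\cC}|F_N(\theta)-\cP(\theta)|=0.
\]
\end{theorem}

The clause may therefore depend on $N$ in any way. An example is the
diluted REM with standard Gaussian tables and any sequence of arities
$d_N$. One may also let the arity tend to infinity first. Take
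$\theta_k=\phi(k^{-1/2}\sum_{a\le k}x_{a,1}\cdots x_{a,p})$, where
$\phi$ is linear, or bounded and continuous. As $k\to\infty$ at fixed
$N$, its placement converges in law to $\phi(g(\sigma))$, where $g$ is
the Gaussian $p$-spin field of variance one. By
Theorem~\ref{thm:main}, the free energy of the resulting model tends to
$\lim_k\cP(\theta_k)$. This is the perceptron when $p=1$, and the
$p$-spin model when $\phi$ is linear.

\subsection{Boolean predicates}

A \emph{predicate} is a function $f:\{-1,1\}^d\to\{0,1\}$, with Fourier
coefficients $\widehat f(I)$, $I\subseteq\{1,\ldots,d\}$. The optimal
value per variable of the associated constraint satisfaction problem is
\[
 V_N(f)=\frac1N\E\max_{\sigma\in\Sigma_N}\sum_{j=1}^{\pi(\lambda N)}f_j[\sigma].
\]
For $\beta>0$ we have
\begin{equation}\label{eq:zero}
 0\le\beta^{-1}F_N(\beta f)-V_N(f)\le\beta^{-1}\log2,
\end{equation}
so Theorem~\ref{thm:main} has the following consequence.

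\begin{corollary}[The value of every predicate]\label{cor:value}
For every $\lambda>0$, the value $V_N(f)$ converges to
$V(f):=\inf_{\beta>0}\beta^{-1}\cP(\beta f)$, uniformly over all
predicates of all arities.
\end{corollary}

In particular, $V(f)$ can be estimated to any given accuracy and
confidence from a number of evaluations of $f$ that does not depend on
the arity. It suffices to solve a bounded number of random instances of
bounded size.

For $\mu\in(0,1)$, let $t_\mu$ be the number that a standard Gaussian
variable exceeds with probability $\mu$. With independent standard
Gaussian vectors $g_j\in\mathbb R^N$, put
\begin{align*}
 V^{\rm per}(\mu)&=\lim_{N\to\infty}\frac1N\E\max_{\sigma}
   \#\{j\le\pi(\lambda N):g_j\cdot\sigma\ge t_\mu\sqrt N\},\\
 V^{\rm REM}(\mu)&=\inf_{\beta>0}\beta^{-1}
   \bigl(\log2+\lambda\log(1-\mu+\mu e^\beta)\bigr).
\end{align*}
The existence of the limit follows from \cite{OAper}, and also from
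Section~\ref{sec:majority}.

\begin{theorem}[Thresholds are least satisfiable]\label{thm:majority}
For all $\lambda,\eta>0$ there is $\delta>0$ such that the following
holds for every predicate $f$ with mean $\mu\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\sum_{I\ni i,\,|I|\le1/\delta}\widehat f(I)^2\le\delta$
for every $i$, then
\[
 V^{\rm per}(\mu)-\eta\le V(f)\le V^{\rm REM}(\mu).
\]
\item[(ii)] If $\sum_{1\le|I|\le1/\delta}\widehat f(I)^2\le\delta$,
then $V(f)\ge V^{\rm REM}(\mu)-\eta$.
\end{enumerate}
Moreover, the thresholds
$f_{k,\mu}=\one\{x_1+\cdots+x_k\ge t_\mu\sqrt k\}$ satisfy
$V(f_{k,\mu})\to V^{\rm per}(\mu)$ as $k\to\infty$.
\end{theorem}

Part (i) is a counterpart, for satisfiability, of the Majority Is
Stablest theorem \cite{MOO}. By concentration,
$V^{\rm per}(1/2)=\lambda$ whenever the perceptron at zero margin is
satisfiable with probability bounded away from zero. Ding and Sun
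\cite{DS} proved this below the Krauth--M\'ezard density
$0.833\ldots$ \cite{KM}, subject to a numerical condition for which a
computer-assisted verification is reported in \cite{Shmalo}. At such
densities, for every balanced predicate with small influences, all but
a small fraction of the clauses can be satisfied.

Our results determine free energies and optima up to $o(N)$. They do
not decide exact satisfiability, and the proofs use the random signs in
an essential way. Sections~\ref{sec:recursion}--\ref{sec:fixed} treat a
fixed arity. There we follow the plan used by Chen, Issa and Mourrat
\cite{CIM} for nonconvex Gaussian models: concavity of the one-site
free energy is combined with a cavity computation and with a maximum
principle in the manner of Mourrat \cite{Mourrat}.
Section~\ref{sec:arity} removes the bound on the arity, and
Section~\ref{sec:majority} proves Theorem~\ref{thm:majority}.

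\section{The recursion and the site term}\label{sec:recursion}

\subsection{Tilting and sources}

We allow $\omega_l$ to be drawn from any kernel, depending on the
earlier levels, on a standard Borel space. Such a chain can be
generated level by level from independent uniform variables, so this
does not enlarge the set of trials. All functions $X$ below are bounded
conditionally on $\omega_0$. The functional $\cR$ is monotone, convex,
and additive over independent chains. If $|X-X'|\le D$ for a variable
$D$ at level $0$, then $|\cR X-\cR X'|\le\E D$. By the monotonicity of
power means,
\begin{equation}\label{eq:means}
 \E_0X\le L\log\E_0e^{X/L}\le X_0\le\log\E_0e^X.
\end{equation}
A trial of depth $L$ can be viewed as a trial of depth $kL$, with the
same values, by moving level $l$ to level $kl$.

To \emph{tilt} a chain by $X$ is to multiply its kernel at each level
$l\ge1$ by $e^{m_l(X_l-X_{l-1})}$. If $\widetilde\cR$ is the recursion
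of the tilted chain, backward induction gives
\begin{equation}\label{eq:tilt}
 \cR(X+Y)-\cR X=\widetilde\cR Y.
\end{equation}
It also shows that tilting by $X$ and then by $Y$ is the same as
tilting by $X+Y$.

A \emph{source} is a $\{-1,1\}$-valued function of a chain. A
\emph{marked clause} is a bounded function
$\vartheta(x_1,\ldots,x_d;\omega)$ of $d$ signs and a chain. Given
sources $s_1,\ldots,s_d$, put
\[
 \cE(\vartheta;s_1,\ldots,s_d)
   =\cR\,\vartheta(\eps_1s_1,\ldots,\eps_ds_d;\omega),
\]
where all $d+1$ chains are independent and the $\eps_a$ are fresh
uniform signs at level $0$. A trial defines a source $p_\tau$, namely
the sign $x$ on the chain tilted by $A(x)$. Reversing all the signs in
\eqref{eq:field} reverses this source, so an additional uniform sign at
level $0$ has no effect. By \eqref{eq:tilt} and \eqref{eq:means},
\begin{equation}\label{eq:source}
 \cE_\tau(\theta)=\cE(\theta;p_\tau,\ldots,p_\tau),\qquad
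 \E\Av\theta\le\cE_\tau(\theta)\le\log\E\Av e^\theta,
\end{equation}
where the first identity is averaged over $(d,\theta)$.

\subsection{Expansions over trees}

We recall the calculus of \cite{OAdil}. A \emph{tree} $T$ is a finite
rooted tree whose leaves are labelled and lie at level $L$. We write
$|T|$ for the number of leaves and $\br(T)$ for the number of vertices
with at least two children. Under $\E_T$ the chain is sampled along
$T$, independently at different children of a vertex. We write $Y(a)$
for the value of a function $Y$ on the path to the leaf $a$.

A \emph{position} relative to $T$ is either a leaf of $T$, with weight
$1$, or a new path that starts with a new child of an internal vertex.
If this vertex is at level $l$ and has $c$ children, the weight of the
position is $m_l-cm_{l+1}$. By telescoping,
\begin{equation}\label{eq:total}
 \text{the positions at or below a vertex of level $l$ have total weight $m_l$.}
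\end{equation}
Let $X^t$ depend smoothly on $t$, with bounded derivatives, and let
$\E^t$ refer to the chain tilted by $X^t$. Differentiating
\eqref{eq:recursion} gives $\partial_tX^t_l=\E^t_l\dot X^t$. The
logarithm of the density of $\E_T^t$ is the sum, over the vertices of
$T$, of $X_l^t$ times the corresponding weight. Hence, for bounded $F$,
\begin{equation}\label{eq:derivative}
 \partial_t\cR X^t=\E^t\dot X^t,\qquad
 \partial_t\E^t_TF=\sum_{\text{positions }a}w(a)\,\E^t_{T\cup a}[F\dot X^t(a)].
\end{equation}
When several paths are added in turn, the product of their weights does
not depend on the order. Building $T$ from one of its paths gives
\[
 w(T)=\prod_v\prod_{j=1}^{c_v-1}(m_{l(v)}-jm_{l(v)+1}),
\]
where $l(v)$ and $c_v$ are the level and the number of children of $v$.
The new paths relative to a tree with $n$ leaves have negative weights,
with sum $-n$ by \eqref{eq:total}. Thus $P(T)=|w(T)|/(n-1)!$ is a
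probability on the trees with $n$ leaves, and $P(T)\le C_nL^{-\br(T)}$.

For $0\le Y\le b<1$ we obtain
\begin{equation}\label{eq:log}
 \cR\log(1-Y)=-\sum_{n\ge1}\frac1n\sum_{|T|=n}P(T)\,\E_T\prod_{a\le n}Y(a).
\end{equation}
Indeed, $X^t=\log(1-tY)$ satisfies $\ddot X^t=-(\dot X^t)^2$, which
cancels the positions at leaves already used. The $n$th derivative of
$\cR X^t$ is therefore $\sum_{|T|=n}w(T)\E_T^t\prod_a\dot X^t(a)$. The
integral remainder in Taylor's formula is at most
$\int_0^1(1-t)^{n-1}b^n(1-tb)^{-n}\,dt\le b^n/(1-b)$.

\subsection{Concavity in the intensities}

Let $u_1,\ldots,u_J$ be marked clauses of arity one. For
$\mu\in[0,\infty)^J$, define $\Psi(\mu)$ as in \eqref{eq:site}, from
the field that has $\pi(\mu_a)$ terms of type $u_a$ for each $a$. Each
term has its own uniform sign and its own chain.

\begin{lemma}[Concavity]\label{lem:concave}
The function $\Psi$ is concave. For every trial $\tau$ of the same depth,
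\begin{equation}\label{eq:tangent}
 \Psi(\mu)\le\cS(\tau)+\sum_{a\le J}\mu_a\,\cE(u_a;p_\tau).
\end{equation}
\end{lemma}
\begin{proof}
Call a symmetric kernel $k$ \emph{negative} if
$\sum c_ic_jk(a_i,a_j)\le0$ whenever $\sum c_i=0$. Call a symmetric
kernel $K>0$ \emph{hyperbolic} if each of its finite matrices has at
most one positive eigenvalue. We use a known fact (see
\cite{Bapat,MonodPy}): if $K$ is hyperbolic, then $K^r$ is hyperbolic
for $0<r<1$, and $\log K$ is negative. To check it, fix a point $o$ and
let $K'(a,b)=K(a,b)/(K(a,o)K(b,o))$. If $\sum c_i=0$, the vector
$(c_i/K(a_i,o))_i$ is $K$-orthogonal to the point mass at $o$, which
has positive square. So $K'$ is negative, and $e^{-sK'}$ is positive
semidefinite for $s>0$ by Schoenberg's theorem. The formulas
\[
 t^r=c_r\int_0^\infty(1-e^{-st})\frac{ds}{s^{1+r}},\qquad
 \log t=\int_0^\infty(e^{-s}-e^{-st})\frac{ds}s
\]
show that $(K')^r$ and $\log K'$ are negative, and the fact follows.
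Both properties also pass to the kernel $\iint K\,d\nu\,d\nu'$ on
probability measures, when the kernel and its diagonal are integrable.
This follows by approximating the measures by empirical measures.

Freeze the level-$0$ data of two fields $a(x)$ and $b(x)$, and run
their remaining levels independently. Apply \eqref{eq:recursion} to
$X=a(x)+b(-x)$, and regard $K_l=e^{m_{l+1}X_l}$ as a kernel in the two
histories up to level $l$. With $a_\pm=\E_{L-1}e^{a(\pm1)}$, and
similarly for $b$,
\[
 K_{L-1}=\tfrac14\bigl[(a_++a_-)(b_++b_-)-(a_+-a_-)(b_+-b_-)\bigr].
\]
This kernel is hyperbolic. Since
$K_{l-1}=\E_{l-1}K_l^{m_l/m_{l+1}}$, every $K_l$ is hyperbolic. Hence
$k(a,b):=X_0=L\log K_0$ is negative.

Let $\nu_0$ be the law of the level-$0$ data of a field of intensity
$\mu/2$, and let $\nu_a$ be this law with one more term of type $u_a$.
The signs are uniform, so replacing $x$ by $-x$ does not change the law
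of these fields. Differentiating the Poisson laws gives
\[
 \partial_a\partial_b\Psi(\mu)=\iint k\,d(\nu_a-\nu_0)\,d(\nu_b-\nu_0).
\]
This matrix is negative semidefinite. For \eqref{eq:tangent}, adjoin
the function $u$ of the trial as a further type, and bound the value at
$(0,\mu)$ by the tangent plane at $(\gamma,0)$. By \eqref{eq:tilt},
the derivative in $\mu_a$ at $(\gamma,0)$ is $\cE(u_a;p_\tau)$.
\end{proof}

\section{The perturbation and the multioverlaps}\label{sec:pert}

We show that, after a small perturbation, the spins at random sites act
on a fresh clause as independent sources. The mechanism comes from
\cite{OAdil}: identities of Franz--De Sanctis type \cite{FdS} are
applied to trees whose branching levels are shifted by one. We give a
proof because we need the result for models containing marked clauses,
at parameters chosen by maximization.

\subsection{The perturbed model}

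Fix $L$. A \emph{marked model} is a sequence of Hamiltonians on
$\Sigma_N$, each a sum of a Poisson number of independent identically
distributed placements of marked clauses. We require the mean number to
be at most $CN$ and the terms to be bounded by $C$, where $C$ may
depend on $L$ but not on $N$. The count, types, signs and indices are
at level $0$. Each term has its own chain, and $\sigma$ is uniform and
at level $L$.

Let $T$ be a tree with $n\le L$ leaves. For each pair of leaves $a<b$,
with last common vertex at level $l$, take independent uniform signs
$z_{ab}$ at level $l$ and $z'_{ab}$ at level $l+1$. Set
\[
 \xi_a=\prod_{b>a}\frac{z_{ab}+z'_{ab}}2\prod_{b<a}\frac{z_{ba}-z'_{ba}}2.
\]
For leaves $1',\ldots,n'$ of any tree,
\begin{equation}\label{eq:marks}
 \E\prod_{a\le n}\xi_a(a')=4^{-\binom n2}
   \one\{1',\ldots,n'\text{ span a copy of }T\}.
\end{equation}
With a uniform index $i$ at level $0$ and $t_N=1/\log N$, a
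\emph{term of type $T$} is
\begin{equation}\label{eq:term}
 \log(1+t_N\zeta)+y_T\varphi,\qquad
 \zeta=\sigma_i\sum_{a=2}^n\xi_a,\qquad
 \varphi=\frac{\sigma_i\xi_1}{1+t_N\zeta}.
\end{equation}
We take $N$ so large that $|t_N\zeta|\le1/2$. For each $T$, add
$\pi(N^{3/4})$ independent terms of type $T$ to the model. Call the
result $\widehat H_N$, and put
\begin{equation}\label{eq:Phi}
 \Phi_N(y)=N\log2+\cR\widehat H_N-N^{13/16}\sum_Ty_T^2.
\end{equation}
Since $|\varphi|\le2$, the maximum over the real vector $y=(y_T)$ is
attained, and every maximizer has $|y_T|\le N^{-1/16}$. Both the
maximum and $\Phi_N(0)$ differ from the unperturbed value by
$O(N^{3/4})$.

Fix a maximizer. For the rest of this section, $\E$ and
$\widetilde\cR$ refer to the chain tilted by $\widehat H_N$. The
\emph{source of the model} is $s=\sigma_i$ on this chain, with a fresh
uniform index $i$ at level $0$.

\begin{proposition}[Independent sources]\label{prop:indep}
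Suppose that a marked model is given for each $L$ in an unbounded set.
For all $d$ and $B$,
\[
 \lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_\vartheta
   \bigl|\widetilde\cR\,\vartheta[\sigma]-\cE(\vartheta;s,\ldots,s)\bigr|=0,
\]
where the supremum is over fresh marked clauses of arity $d$ with
$|\vartheta|\le B$.
\end{proposition}

\subsection{The identities}

For a tree $T$, put $\sigma_i^T=\prod_a\sigma_i(a)$ and
$R_T=N^{-1}\sum_i\sigma_i^T$. Let $T^*$ be another tree. An
\emph{overlay} $U$ of $T$ on $T^*$ identifies the two leaves labelled
$1$, and places the other leaves of $T$ in turn at positions relative
to the current tree, so that together they span a copy of $T$. Let
$w(U\mid T^*)$ be the product of the weights of these positions.

\begin{lemma}[Tree identities]\label{lem:identity}
For fixed $L$, $T^*$ and $T$, with $|T|\le L$, as $N\to\infty$,
\begin{equation}\label{eq:identity}
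 \sum_Uw(U\mid T^*)\,\E_U[R_{T^*}R_T]=w(T)\,\E R_{T^*}\,\E R_T+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ be the sum of the functions $\varphi$ over the terms of type
$T$. For $|h|\le1$, let $D_h$ be the change of $(\widehat H_N)_0$ when
$y_T$ is increased by $h$, minus $h\E W$. Maximality and the
first-order condition give $\E D_h\le N^{13/16}h^2$. The Poisson
Poincar\'e inequality gives $\Var D_h=O(N)$. By \eqref{eq:means}, and
\eqref{eq:tilt} applied conditionally on level $0$,
$D_h\ge L\log\E_0e^{h(W-\E W)/L}$. For $h=N^{-1/8}$, Jensen's
inequality now yields
\[
 h\,\E|W-\E W|\le L\log2+\E\max(D_h,D_{-h})=O(N^{9/16}).
\]
Thus $N^{-3/4}\E|W-\E W|=O(N^{-1/16})$. The Palm formula for the
Poisson family of terms turns this into
\begin{equation}\label{eq:palm}
 \E^+_{T^*}[R_{T^*}\varphi(1)]=\E R_{T^*}\,\E^+\varphi+O(N^{-1/16}),
\end{equation}
where $\E^+$ includes the tilt by one additional term, to which
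$\varphi$ belongs. By \eqref{eq:derivative}, we may put $y_T=0$ in this
term without changing the order of the error.

Replace $t_N$ by a variable $t$ in the additional term, and expand at
$t=0$ using \eqref{eq:derivative}. As in the proof of \eqref{eq:log},
the denominators cancel the positions at leaves already used, including
leaf $1$. So the $k$th derivative of the left side of \eqref{eq:palm}
is the weighted sum of
$\E[R_{T^*}\sigma_i(1)\xi_1(1)\prod_{j\le k}\zeta(a_j)]$ over
successive distinct positions $a_1,\ldots,a_k$ other than leaf $1$. A
product that omits some $\xi_a$ has mean zero, because of the factor
$z_{1a}+z'_{1a}$ in $\xi_1$. With $n=|T|$, the derivatives of order
less than $n-1$ therefore vanish. By \eqref{eq:marks}, the coefficient
of $t^{n-1}$ is $4^{-\binom n2}$ times the left side of
\eqref{eq:identity}. The same calculation applies to $\E^+\varphi$.
The remainders are $O(t^n)$ uniformly in $N$. Dividing by $t_N^{n-1}$
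proves the lemma.
\end{proof}

\subsection{Concentration of multioverlaps}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
For a tree $S$, let $l(S)$ be the level of its first branching vertex,
with $l(S)=L$ if $|S|=1$. Call a bounded quantity $q(S)\ge0$
\emph{negligible} for trees with $n$ leaves if
\[
 \lim_{L\to\infty}\limsup_{N\to\infty}\sum_{|S|=n}L^{-\br(S)}q(S)=0.
\]
For a quantity $q(S,l)$ with $l<l(S)$, we also sum over $l$ and use the
weight $L^{-\br(S)-1}$. The total weights are bounded in terms of $n$.
Negligibility is preserved by finite sums, by square roots, and by
evaluation at the subtree spanned by a fixed set of leaves.

At a cost $O(1/L)$ we may assume that the branching vertices of $S$
have positive levels that differ pairwise by at least two, and that
$l\le l(S)-2$. Let $S^*$ be the tree obtained by decreasing every
branching level by one. Write $(v,v')=N^{-1}\sum_iv_iv'_i$ and
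$\|v\|^2=(v,v)$.

Let $M^S$ be the conditional expectation of the vector $\sigma^S$ given
the common path up to level $l(S)$. It is a function of the levels
$0,\ldots,l(S)$, so it can be evaluated along any path. If $S_b$ are
the subtrees spanned by the leaves below the different children of the
first branching vertex, then, coordinatewise,
\[
 M^S=\prod_b\E_{l(S)}M^{S_b},\qquad M^{S^*}=\prod_b\E_{l(S)-1}M^{S_b^*}.
\]
The expected squared increments of the martingale
$(\E_lM^{S_b})_l$ have sum at most one. By induction on $|S|$,
\begin{equation}\label{eq:shift}
 \E\|M^S-M^{S^*}\|^2\text{ is negligible.}
\end{equation}

\emph{Step 1: conditional covariances.} For $l\le l(S)$, let $\Cov_l$
be the covariance given the common path up to level $l$, and set
\[
 \kappa(S,l)=\frac1{N^2}\sum_{i,j}\E\bigl[\Cov_l(\sigma_i^S,\sigma_j^S)^2\bigr],
 \qquad\kappa(S)=\kappa(S,l(S)).
\]
If $v\in[-1,1]^N$ is conditionally independent of $\sigma^S$ given the
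path up to level $l(S)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:replace}
 \E(v,\sigma^S-M^S)^2\le\kappa(S)^{1/2}.
\end{equation}
We show by induction on $n=|S|$ that $\kappa(S)$ and $\kappa(S,l)$ are
negligible. We have $\kappa(S)=0$ if $n=1$. Otherwise conditional
independence gives
$\kappa(S)^{1/2}\le\sum_b\kappa(S_b,l(S))^{1/2}$. So $\kappa(S)$ and
$\kappa(S^*)$ are negligible by the induction hypothesis.

Let $T$ consist of two copies of $S$ that separate at level $l$, and
construct $T^*$ from $S^*$ in the same way. Put leaf $1$ in the first
copy. Let $2$ and $2'$ be leaves of the second copy in $T^*$ and in
$T$, respectively. Set $M=M^{S^*}$ and $Q(a)=(M(1),M(a))$. By
\eqref{eq:shift} and \eqref{eq:replace}, the $L^2$ norms of
$R_{T^*}-Q(2)$ and $R_T-Q(2')$ are negligible. These norms do not
depend on the overlay.

To use these approximations in \eqref{eq:identity}, we bound the
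absolute weights. Each vertex that branches in $U$ but not in $T^*$
contributes a factor $1/L$ to $|w(U\mid T^*)|$, and the other factors
are bounded. The $2\br(S)$ branching vertices of $T$ beyond level $l$
are of this kind. There are at most $C_nL^j$ overlays with exactly $j$
further such vertices, since only their levels are not prescribed.
Also $|w(S)|\ge L^{-\br(S)}m_{l+1}^n$. Therefore
\begin{equation}\label{eq:absolute}
 \sum_U|w(U\mid T^*)|\le C_nL^{-2\br(S)}\le C_nm_{l+1}^{-2n}w(S)^2.
\end{equation}
Negative powers of $m_{l+1}$ are harmless, because the pairs with
$m_{l+1}\le\eta$ have total weight $O(\eta)$.

Replace $R_{T^*}R_T$ by $Q(2)Q(2')$ in \eqref{eq:identity}, and place
the leaf $2'$ first. A later leaf of $T$ must lie below a specified
vertex, at some level $j$, and avoid the $c$ children of that vertex
already used by $T$. By \eqref{eq:total}, its admissible positions have
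total weight $m_j-cm_{j+1}$. Summing over all later leaves thus gives
the factor $w(S)^2$, while $w(T)=-w(S)^2/L$.

Put $l^*=l(S^*)$ and $c_j=\E(M(1),(\E_jM)(2))^2$ for $l\le j\le l^*$,
so that $0\le c_j\le c_{l^*}\le1$. Group the positions of $2'$ by the
level at which they leave the path of $2$, and use \eqref{eq:total}.
After division by $w(S)^2$, the left side of the identity becomes
\[
 (m_l-2m_{l+1})c_l-\frac1L\sum_{l<j<l^*}c_j+m_{l^*}c_{l^*}
   \ge m_{l+1}(c_{l^*}-c_l)-\frac1L.
\]
The right side is at most $1/L+o(1)$, and the error of the replacement
is controlled by \eqref{eq:absolute}. Hence
$c_{l^*}-c_l=\E(M(1),M(2)-\E_lM)^2$ is negligible. It follows that
$R_T$ is at negligible $L^2$ distance from a function of the first copy
of $S$. The expected conditional variance of $R_T$ given this copy is
\[
 \frac1{N^2}\sum_{i,j}\E\bigl[\E_l(\sigma_i^S\sigma_j^S)
     \Cov_l(\sigma_i^S,\sigma_j^S)\bigr]\ge\kappa(S,l),
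\]
because a covariance matrix is positive semidefinite. This completes
the induction.

\emph{Step 2: variances.} Apply \eqref{eq:identity} with $T=S$ and
$T^*=S^*$. These trees have no common branching level, so there is only
one overlay. In it they share just the path of leaf $1$, and its weight
is $w(S)$. Thus $\Cov(R_S,R_{S^*})=o(1)$ on this overlay. By
\eqref{eq:shift}, and \eqref{eq:replace} with $v=(1,\ldots,1)$, the
quantity $\E(R_S-R_{S^*})^2$ is negligible. Hence $\Var R_S$ is
negligible.

\emph{Step 3: a fresh clause.} Apply \eqref{eq:log} with
$Y=1-e^{\vartheta-B}$ to both expressions in the proposition. The
series converge uniformly. Expand $Y$ in the Fourier basis of its $d$
spin arguments. For each $T$, the first expression gives a linear
combination of terms $\E\prod_{k\le d}R_{T_k}$, where the $T_k$ are
spanned by subsets of the leaves and $R_\varnothing=1$. The second
gives the same combination of the terms $\prod_{k\le d}\E R_{T_k}$.
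There are $2^{d|T|}$ terms, with coefficients bounded by one. Step 2
and the bound $P(T)\le C_nL^{-\br(T)}$ finish the proof.
\end{proof}

\section{The formula at a fixed arity}\label{sec:fixed}

\begin{proposition}[Fixed arity]\label{prop:fixed}
If $d$ is deterministic and $|\theta|\le B$, then
$F_N(\theta)\to\cP(\theta)$.
\end{proposition}

Permuting the arguments at random changes neither side. We therefore
assume that the law of $\theta$ is invariant under permutations of its
arguments.

\subsection{The upper bound}

Fix a trial $\tau$, a number $\eta>0$, and a multiple $L$ of the depth
of $\tau$. Write $p=p_\tau$. We first choose finitely many marked
clauses $u_1,\ldots,u_J$ of arity one, bounded by $B$, such that every
marked clause $u$ of arity one with $|u|\le B$ satisfies
\begin{equation}\label{eq:net}
 \min_{a\le J}\ \sup_s|\cE(u;s)-\cE(u_a;s)|\le1/L.
\end{equation}
To see that this is possible, let $\nu_L=(u(1),u(-1))\in[-B,B]^2$, and
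let $\nu_{l-1}$ be the conditional law of $\nu_l$ given the levels
before $l$. Each $\nu_l$, $-1\le l\le L$, lies in a compact space with
the iterated Wasserstein distance. By backward induction, the variable
$X_l$ in the definition of $\cE(u;s)$ is an $e^{2B(L-l)}$-Lipschitz
function of $\nu_l$, uniformly over the source and its history. So
$\cE(u;s)$ is uniformly Lipschitz in $\nu_{-1}$, and compactness gives
\eqref{eq:net}.

Consider the marked model with $\pi(tN)$ clauses $\theta$ and
$\pi(\mu_aN)$ clauses $u_a$ for each $a$. Let $\Phi_N(t,\mu,y)$ be the
quantity \eqref{eq:Phi} for this model. We maximize
\[
 G_N(t,\mu,y)=\frac1N\Phi_N(t,\mu,y)-t\bigl(\cE_\tau(\theta)+\eta\bigr)
     -\sum_a\mu_a\bigl(\cE(u_a;p)+1/L\bigr)
\]
over $t\in[0,\lambda]$, $\mu\in[0,\infty)^J$ and $y$. Without the
clauses $\theta$ and the perturbation, the sites are independent and
$\Phi_N/N$ equals $\Psi(\mu)$. By \eqref{eq:tangent},
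\begin{equation}\label{eq:coercive}
 G_N(t,\mu,y)\le\cS(\tau)+2tB-\frac1L\sum_a\mu_a+O(N^{-1/4}).
\end{equation}
Since $G_N(0,0,0)=\log2+o(1)$, the maximum is attained at a point where
$\mu$ is bounded independently of $N$. Proposition~\ref{prop:indep}
applies to the models at these points. Let $s$ be their source.

The derivative in $\mu_a$ is nonpositive at the maximum, which means
that $\cE(u_a;s)\le\cE(u_a;p)+1/L$. By \eqref{eq:net},
$\cE(u;s)\le\cE(u;p)+3/L$ whenever $|u|\le B$. Feeding sources into all
arguments of $\theta$ but one produces such a marked clause $u$. We may
therefore replace $s$ by $p$ in one argument at a time, and obtain
\[
 \cE(\theta;s,\ldots,s)\le\cE_\tau(\theta)+3d/L.
\]
If $L$ and then $N$ are large, Proposition~\ref{prop:indep} gives
\[
 \partial_tG_N=\widetilde\cR\,\theta[\sigma]-\cE_\tau(\theta)-\eta<0
\]
at the maximum. This forces $t=0$ there. By \eqref{eq:coercive},
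$G_N(\lambda,0,0)\le\cS(\tau)+o(1)$, that is,
$F_N(\theta)\le\cS(\tau)+\lambda(\cE_\tau(\theta)+\eta)+o(1)$. Hence
$\limsup_NF_N(\theta)\le\cP(\theta)$.

\subsection{The cavity lower bound}

We use the scheme of \cite{ASS}. For each $L$, regard \eqref{eq:model}
as a marked model. Let $y_N$ maximize $\Phi_N$, and let $s$ be the
source of the model. Since $\Phi_N(y_N)=NF_N(\theta)+o(N)$ and
$\Phi_{N+1}(y_{N+1})\ge\Phi_{N+1}(y_N)$,
\begin{equation}\label{eq:ASS}
 \liminf_NF_N(\theta)\ge\liminf_N\bigl(\Phi_{N+1}(y_N)-\Phi_N(y_N)\bigr).
\end{equation}
Define a trial $\tau$, depending on $L$ and $N$, by $\gamma=\lambda d$
and $u(x)=\theta(x,\eps_2s_2,\ldots,\eps_ds_d)$, where the $s_a$ are
independent copies of $s$. Let $e_j$ be the value of
$\cE(\theta;\cdot)$ when $j$ of the sources are $p_\tau$ and the others
are $s$. Then $\Psi'(\gamma)=e_1$ and $\cE_\tau(\theta)=e_d$, so
\begin{equation}\label{eq:trialvalue}
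 \cP(\theta)\le\Psi(\gamma)-\lambda de_1+\lambda e_d.
\end{equation}

For fixed $k$, split the perturbed model on $N+k$ sites, with parameter
$y_N$, according to the occurrences of the last $k$ spins
$x_1,\ldots,x_k$, as in \cite[Section 4]{Note}. The expected number of
clauses with at least two occurrences is $O(1/N)$. The expected number
of perturbation terms at the new sites is $O(N^{-1/4})$. Changing
$(N+k)^{3/4}$ and $t_{N+k}$ to $N^{3/4}$ and $t_N$ costs $o(1)$ in
expected supremum norm, and the penalty in \eqref{eq:Phi} changes by
$o(1)$. Up to such errors, we obtain the perturbed model on $N$ sites
with clause mean $\lambda N-\lambda k(d-1)$, together with the $k$
independent fields
\[
 \sum_{j=1}^{\pi(\lambda d)}\theta_j(\eps_{j,1}x_i,
    \eps_{j,2}\sigma_{i_{j,2}},\ldots,\eps_{j,d}\sigma_{i_{j,d}}),
 \qquad i\le k.
\]
Changing the clause mean by $O(1)$ changes the law of the count by
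$O(N^{-1/2})$ in total variation. The effect of a fresh insertion can
thus be computed at the mean $\lambda N$. Conditionally on their
counts, the fields form one marked clause, in which the $x_i$ are marks
at level $L$. Its bound is linear in the counts, so
Proposition~\ref{prop:indep} applies by dominated convergence. It
replaces these fields by the fields $A_i(x_i)$ of the trial $\tau$.

Write $\approx$ for equality up to an error that vanishes as
$N\to\infty$ and then $L\to\infty$. Take $k=1$. The derivative of
$\Phi_N$ in the clause mean is $\widetilde\cR\,\theta[\sigma]\approx e_0$,
so
\begin{equation}\label{eq:increment}
 \Phi_{N+1}(y_N)-\Phi_N(y_N)\approx\Psi(\gamma)-\lambda(d-1)e_0.
\end{equation}
Now take $k=d$, and add one clause, with random signs, on $d$ distinct
sites. By exchangeability, the change of $\Phi_{N+d}(y_N)$ does not
depend on the choice of the sites. If we use $j$ new sites and $d-j$
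random old sites, the change is $\approx e_j$ by \eqref{eq:tilt}. Hence
$e_0\approx e_1\approx e_d$. Together with
\eqref{eq:ASS}--\eqref{eq:increment}, this gives
$\liminf_NF_N(\theta)\ge\cP(\theta)$, and proves
Proposition~\ref{prop:fixed}.

\section{Removing the bound on the arity}\label{sec:arity}

For fixed $d$ and $B$, both $F_N$ and $\cP$ are $\lambda$-Lipschitz in
the law of $\theta$, for the Wasserstein distance of the supremum norm.
These laws form a compact set, so the convergence in
Proposition~\ref{prop:fixed} is uniform over them. If $d$ is random and
$|\theta|\le B$, replacing $\theta$ by zero on $\{d>k\}$ changes both
sides by at most $\lambda B\Prob(d>k)$. After adding dummy arguments,
we conclude that $F_N(\theta)\to\cP(\theta)$ for each bounded clause.
For a family of bounded clauses it therefore suffices to show that
$(F_N)$ is uniformly Cauchy.

\subsection{Clauses of bounded total influence}

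For a function $g$ on a cube, let $\Inf(g)=\sum_I|I|\,\widehat g(I)^2$.

\begin{lemma}[Approximation by diluted models]\label{lem:stable}
For all $B$ and $B'$, the convergence $F_N(\theta)\to\cP(\theta)$ is
uniform over the clauses with $|\theta|\le B$ and
$\E\Inf(e^\theta)\le B'$.
\end{lemma}
\begin{proof}
Let $\theta^{(k)}$ be a placement of $\theta$ on $\Sigma_k$, regarded
as a clause of arity $k$. It suffices to show that
$|F_N(\theta)-F_N(\theta^{(k)})|\to0$ as $k\to\infty$, uniformly in $N$
and $\theta$. Replacing the clauses one at a time bounds this
difference by
\[
 \lambda\sup\bigl|\E\log\la e^{\theta[\sigma]}\ra
       -\E\log\la e^{\theta^{(k)}[\sigma]}\ra\bigr|,
\]
where the supremum is over all probability measures $\la\cdot\ra$ on
$\Sigma_N$. Approximating the logarithm on $[e^{-B},e^B]$ by a
polynomial, we are left to compare
$\E\prod_{\ell\le n}e^{\theta[\sigma^\ell]}$ with its analogue for
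$\theta^{(k)}$, for fixed $n$ and arbitrary
$\sigma^1,\ldots,\sigma^n$.

Let $\nu$ be the empirical law of the columns
$(\sigma_i^\ell)_{\ell\le n}$. The first moment is
$\Xi(\nu)=\E\prod_\ell e^{\theta(x^\ell)}$, where the $d$ columns of
$(x^\ell)$ are independent samples from $\nu$ multiplied by uniform
signs. The second is $\E\Xi(\nu_k)$, where $\nu_k$ is the empirical law
of $k$ samples from $\nu$.

Couple samples from two laws $\nu,\nu'$ maximally, and use the same
signs. Each row $x^\ell$ is then uniform, and its counterpart
$\bar x^\ell$ is obtained by flipping the coordinates independently
with a probability $q\le\TV(\nu,\nu')$. For $g=e^\theta$, conditionally
on $\theta$,
\[
 \E\bigl(g(x^\ell)-g(\bar x^\ell)\bigr)^2
   =2\sum_I\widehat g(I)^2\bigl(1-(1-2q)^{|I|}\bigr)\le4q\Inf(g).
\]
Thus $|\Xi(\nu)-\Xi(\nu')|\le2ne^{nB}(B'\TV(\nu,\nu'))^{1/2}$. Since
$\E\TV(\nu,\nu_k)\le(2^n/k)^{1/2}$, the lemma follows.
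\end{proof}

\subsection{Choosing the scale of a random restriction}

Let $|\theta|\le B$ and $0<\eta<1$. Choose $\rho\in(0,1)$, depending
only on $\eta$, so that each $\sigma\in\Sigma_N$ has
$|(\sigma,\sigma')|>\rho$ for at most $2e^{\eta N}$ configurations
$\sigma'$.

Given $\delta\in(0,1]$, declare each argument of $\theta$ \emph{free}
independently with probability $\delta$. Let $D$ be the set of free
arguments, and let $z$ denote the values of the others. For a function
$g$ of all the arguments, let $g_z$ be its restriction to
$\{-1,1\}^D$. For real $m$, define a new clause, which ignores its free
arguments, by
\begin{equation}\label{eq:restricted}
 \theta_{\delta,m}(z)=\log\Av e^{m\theta_z}.
\end{equation}
For $|m|\le2$ it is bounded by $2B$, and
\begin{equation}\label{eq:influence}
 \E\Inf(e^{\theta_{\delta,m}})
  =\E\sum_I|I|(1-\delta)^{|I|}\,\widehat{e^{m\theta}}(I)^2\le e^{4B}/\delta.
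\end{equation}
So Lemma~\ref{lem:stable} applies to it, whatever the original clause.

The correlations created by the free arguments are measured by
\[
 \|g\|_z^2=\sum_{\varnothing\ne I\subseteq D}\rho^{|I|}\,\widehat{g_z}(I)^2,
 \qquad
 W_\delta(z)=e\sum_{k\ge1}\frac{\|\theta^k\|_z^2}{k!}.
\]
We have $W_\delta\le e^{1+B^2}$. Since $\|\cdot\|_z$ is a seminorm that
vanishes on constants, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:allm}
 \|e^{m\theta}\|_z^2\le W_\delta(z)\qquad\text{for all }m\in[0,1].
\end{equation}
In $\E W_\delta$ we average over $\theta$, $D$ and a uniform $z$.

\begin{lemma}[A good scale]\label{lem:scale}
For every $J\ge1$ there is $\delta\in\{(1-\rho)^j:0\le j<J\}$ such that
$\E W_\delta\le e^{1+B^2}/J$.
\end{lemma}
\begin{proof}
The average of $\widehat{g_z}(I)^2$ over $z$ is the sum of
$\widehat g(I')^2$ over the sets $I'$ with $I'\cap D=I$. Averaging also
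over $D$ gives
\[
 \E\|g\|_z^2=\sum_I\widehat g(I)^2
    \bigl[(1-(1-\rho)\delta)^{|I|}-(1-\delta)^{|I|}\bigr].
\]
Along $\delta=(1-\rho)^j$ these expressions telescope, so their sum is
at most $\Av g^2$. Apply this to $g=\theta^k$ and sum over $k$.
\end{proof}

\subsection{The random energy part}

\begin{proposition}[An REM on top of a diluted model]\label{prop:REM}
There are $C=C(B,\lambda)$, $\kappa=\kappa(\eta,B,\lambda)>0$ and
$N_0=N_0(\delta,\eta,B,\lambda)$ such that, if $|\theta|\le B$,
$\E W_\delta\le\kappa$ and $N\ge N_0$, then
\begin{equation}\label{eq:REM}
 \Bigl|F_N(\theta)-\min_{0<m\le1}\frac{\cP(\theta_{\delta,m})}m\Bigr|
    \le C\eta^{1/4}.
\end{equation}
\end{proposition}
\begin{proof}
We may use exactly $\lfloor\lambda N\rfloor$ clauses, at a cost
$O(N^{-1/2})$ in each free energy. Choose the free arguments
independently for each clause. Let $\E'$ average over the signs and
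indices of the free arguments only. Put $Z=\sum_\sigma e^{H_N(\sigma)}$,
\[
 Z'(m)=\E'\sum_\sigma e^{mH_N(\sigma)},\qquad
 \psi(m)=\cP(\theta_{\delta,m}).
\]
Then $Z'(m)$ is the partition function of the model with clause
$\theta_{\delta,m}$. By \eqref{eq:influence} and
Lemma~\ref{lem:stable}, $N^{-1}\E\log Z'(m)\to\psi(m)$ uniformly in
$\theta$ and $|m|\le2$.

\emph{Step 1: regularity of $\psi$.} As a limit of convex functions,
$\psi$ is convex. It is $\lambda B$-Lipschitz, and $\psi(0)=\log2$.
We have $|\partial_m\theta_{\delta,m}|\le B$ and
$|\partial_m^2\theta_{\delta,m}|\le B^2$. The positions relative to a
single path have total absolute weight $2$. Hence \eqref{eq:source} and
\eqref{eq:derivative} give
$\partial_m^2\cE_\tau(\theta_{\delta,m})\le3B^2$ for every trial. Since
\eqref{eq:functional} is an infimum, $\psi(m)-2\lambda B^2m^2$ is
concave. Therefore $\psi$ is differentiable, and
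\begin{equation}\label{eq:smooth}
 \psi(m+t)\le\psi(m)+t\psi'(m)+2\lambda B^2t^2.
\end{equation}
From now on $m$ minimizes $\psi(m)/m$ on $(0,1]$, and $a=\psi'(m)$.
The minimum is attained, and comparison with the value at $1$ gives
$m\ge\log2/(\log2+2\lambda B)$. The first-order condition reads
$ma\le\psi(m)$, with equality if $m<1$. In both cases
\begin{equation}\label{eq:firstorder}
 ma\le\psi(m),\qquad\psi(m)+(1-m)a=\psi(m)/m.
\end{equation}

\emph{Step 2: the upper bound.} Since
$Z^m\le\sum_\sigma e^{mH_N(\sigma)}$, Jensen's inequality gives
$\E\log Z\le m^{-1}\E\log Z'(m)$. This proves one side of
\eqref{eq:REM}.

\emph{Step 3: pair correlations.} Let $W_j(\sigma)$ be $W_\delta$ for
the $j$th clause, evaluated at the values that $\sigma$ gives to the
arguments that are not free. As $W_\delta$ is bounded, we can choose
$\kappa$ so that $\E W_\delta\le\kappa$ implies
$(\E e^{2W_\delta/\eta})^\lambda\le e$. Markov's inequality and a union
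bound then give
\[
 \Prob\Bigl(\max_\sigma\sum_jW_j(\sigma)>\eta N\Bigr)\le(2/e)^N.
\]
Put $t=\sqrt\eta$. By the bounded differences inequality, for
$N\ge N_0$ the event
\begin{equation}\label{eq:event}
 \max_\sigma\sum_jW_j(\sigma)\le\eta N,\qquad
 |\log Z'(m')-N\psi(m')|\le\eta N\quad(m'=m,\,m\pm t)
\end{equation}
has probability at least $1/2$. It does not depend on the variables
averaged by $\E'$. We work on this event.

Suppose that $|(\sigma,\sigma')|\le\rho$, and let $z,z'$ be the values
given by $\sigma,\sigma'$ to the arguments of the $j$th clause that are
not free. For $g=e^{m\theta_j}$, \eqref{eq:allm} gives
\begin{align*}
 \E'\bigl(g[\sigma]g[\sigma']\bigr)
  &=\sum_{I\subseteq D}(\sigma,\sigma')^{|I|}\,
         \widehat{g_z}(I)\,\widehat{g_{z'}}(I)
   \le\E'g[\sigma]\,\E'g[\sigma']+\sqrt{W_j(\sigma)W_j(\sigma')}\\
  &\le\E'g[\sigma]\,\E'g[\sigma']\,
       \exp\Bigl(\tfrac12e^{2B}\bigl(W_j(\sigma)+W_j(\sigma')\bigr)\Bigr).
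\end{align*}
The clauses are independent under $\E'$, so
\begin{equation}\label{eq:pairs}
 \E'e^{mH_N(\sigma)+mH_N(\sigma')}
    \le e^{C\eta N}\,\E'e^{mH_N(\sigma)}\,\E'e^{mH_N(\sigma')}.
\end{equation}

\emph{Step 4: a truncated second moment.} Let
$\Delta=(2\lambda B^2+3)\sqrt\eta$ and
\[
 Y=\sum_\sigma e^{mH_N(\sigma)}\one\{|H_N(\sigma)-aN|\le\Delta N\}.
\]
By \eqref{eq:smooth} and \eqref{eq:event},
\[
 Z'(m)-\E'Y\le\sum_\pm Z'(m\pm t)\,e^{\mp taN-t\Delta N}
    \le2e^{N(\psi(m)-2\eta)}\le\tfrac12Z'(m)
\]
for large $N$. In $\E'Y^2$, use \eqref{eq:pairs} for the pairs with
$|(\sigma,\sigma')|\le\rho$, and use the truncation for the others.
With \eqref{eq:firstorder} and \eqref{eq:event}, this gives
\[
 \E'Y^2\le e^{C\eta N}Z'(m)^2+2e^{\eta N}e^{N(ma+\Delta)}Z'(m)
     \le e^{C\sqrt\eta N}Z'(m)^2.
\]
By the Paley--Zygmund inequality, $Y\ge Z'(m)/4$ with conditional
probability at least $e^{-C\sqrt\eta N}$. Also
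$Z\ge Ye^{(1-m)(a-\Delta)N}$. By \eqref{eq:firstorder},
\[
 \Prob\Bigl(\frac1N\log Z\ge\frac{\psi(m)}m-C\sqrt\eta\Bigr)
      \ge\tfrac12e^{-C\sqrt\eta N}.
\]
The bounded differences inequality gives
$\Prob(\log Z\ge\E\log Z+rN)\le e^{-r^2N/C}$ for $r>0$. Comparing the
two estimates proves the other side of \eqref{eq:REM}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First consider all clauses with $|\theta|\le B$. Given $\eta$, choose
$J$ with $e^{1+B^2}/J\le\kappa$. By Lemma~\ref{lem:scale}, each clause
satisfies the hypothesis of Proposition~\ref{prop:REM} for one of $J$
fixed values of $\delta$. This value does not depend on $N$, and
neither does the minimum in \eqref{eq:REM}. Hence
$|F_N(\theta)-F_{N'}(\theta)|\le2C\eta^{1/4}$ for all $N,N'$ beyond a
bound that depends only on $\eta,B,\lambda$. This proves the theorem
for bounded families.

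For a general family, let $G$ be either $F_N-\log2$ or
$\lambda\cE_\tau$. It is convex on clauses defined on a common
probability space with a common arity. By Jensen's inequality and
\eqref{eq:source},
$\lambda\E\Av\theta\le G(\theta)\le\lambda\log\E\Av e^\theta$. For
$0<\eta<1$, the decomposition
$\theta=(1-\eta)\theta'+\eta(\theta'+(\theta-\theta')/\eta)$ gives
\[
 G(\theta)-G(\theta')\le\lambda\eta
   \Bigl(\log\E\Av e^{\theta'+(\theta-\theta')/\eta}-\E\Av\theta'\Bigr).
\]
Apply this in both directions to $\theta\in\cC$ and
$\theta'=\theta\one\{|\theta|\le B\}$. We obtain
\[
 |G(\theta)-G(\theta')|\le\lambda\eta
    \Bigl(\log\bigl(K(1)+e^{-B}K(2+1/\eta)\bigr)+K(1)\Bigr).
\]
The right side is small if $\eta$ is small and then $B$ is large. It
does not depend on $N$, $\tau$ or $\theta$, so the theorem follows from
the bounded case.
\end{proof}

\section{Predicates with small influences}\label{sec:majority}

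We prove Theorem~\ref{thm:majority} by comparing the clause terms trial
by trial. Let $f$ have mean $\mu$, and put $v=1-f$ and
$b=1-e^{-\beta}$. Since $\beta f=\beta+\log(1-bv)$, \eqref{eq:source}
and \eqref{eq:log} give
\begin{equation}\label{eq:series}
 \cE_\tau(\beta f)=\beta-\sum_{n\ge1}\frac{b^n}n\sum_{|T|=n}P(T)\,
       \E\prod_{a\le n}v(x^a).
\end{equation}
The $d$ columns $(x_i^1,\ldots,x_i^n)$ are independent samples of the
source $p_\tau$ on the tree $T$. They are centered. Their covariance
matrix $Q$ has nonnegative entries, because
$Q_{aa'}=\E(\E_lp_\tau)^2$ if the last common vertex of $a$ and $a'$ is
at level $l$. For a centered Gaussian vector $(z_a)$ with covariance
$Q$, put
\[
 \Gamma_Q(\mu)=\Prob(z_a<t_\mu\text{ for all }a\le n).
\]
This function is $n$-Lipschitz in $\mu$.

We use Neeman's extension \cite{Neeman} of Borell's inequality. Let
$G^1,\ldots,G^n$ be standard Gaussian vectors in $\mathbb R^k$ that are
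jointly Gaussian with covariance $Q\otimes\mathrm{Id}$, where $Q$ has
nonnegative entries. Among Borel sets $\Omega$ of given Gaussian
measure, the probability that all $G^a$ lie in $\Omega$ is largest for
a half-space. This implies
\begin{equation}\label{eq:Neeman}
 \E\prod_{a\le n}h(G^a)\le\Gamma_Q\bigl(1-\E h(G^1)\bigr)
 \qquad\text{for Borel }h:\mathbb R^k\to[0,1].
\end{equation}
Indeed, apply Neeman's theorem in $\mathbb R^{k+1}$ to
$\Omega=\{(y,t):\Prob(z_1\le t)\le h(y)\}$. Conditionally on the first
$k$ coordinates, Slepian's inequality bounds the probability that all
$n$ points lie in $\Omega$ from below by $\prod_ah(G^a)$.

\begin{lemma}[Comparison on a tree]\label{lem:tree}
For all $n\ge1$ and $\eta>0$ there is $\delta>0$ such that, under the
hypothesis of Theorem~\ref{thm:majority}(i),
\[
 \E\prod_{a\le n}v(x^a)\le\Gamma_Q(\mu)+\eta
\]
for every trial and every tree with $n$ leaves.
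\end{lemma}
\begin{proof}
We choose parameters $r$, $\varrho$, $D$, $\chi$ and $\delta$ in this
order, so that each error below is a small fraction of $\eta$.

For $r<1$, keep a maximal set of leaves with $Q_{aa'}\le r$ for all
distinct $a,a'$. Dropping the other leaves can only increase the left
side. Each dropped leaf $a'$ has $Q_{aa'}>r$ for some retained $a$, and
then $\Prob(z_a<t_\mu\le z_{a'})\le\arccos(r)/(2\pi)$. So
$\Gamma_Q(\mu)$ increases by a small amount if $r$ is close to one. If
one leaf remains, the expectation and $\Gamma_Q(\mu)$ both equal
$1-\mu$. We may thus assume that $n\ge2$ and that all off-diagonal
entries of $Q$ are at most $r$.

Identify functions on the cube with multilinear polynomials, and let
$v_\varrho(x)=v(\varrho x)$ for $0<\varrho<1$. On the cube it takes
values in $[0,1]$. Fix a leaf $a$, and condition on everything except
its path below its last branching vertex. The coordinates of $x^a$ are
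then independent. Their conditional means $\bar x_i$ are independent
centered variables with a common variance $q\le r$. Replacing $v(x^a)$
by $v_\varrho(x^a)$ therefore changes the expectation by at most
\[
 \|v(\bar x)-v_\varrho(\bar x)\|_2
   =\Bigl(\sum_I\widehat v(I)^2(1-\varrho^{|I|})^2q^{|I|}\Bigr)^{1/2}
   \le\sup_{k\ge0}(1-\varrho^k)r^{k/2}.
\]
This is small if $\varrho$ is close to one. We make the replacement at
each leaf in turn.

Let $g$ be the part of $v_\varrho$ of degree at most $D$, so that
$\|v_\varrho-g\|_2\le\varrho^D$. Let $\chi:\mathbb R\to[0,1]$ be smooth
and $1$-Lipschitz, with bounded derivatives, and uniformly close to the
identity on $[0,1]$. For large $D$ we may replace $v_\varrho$ by
$h=\chi\circ g$ in every factor.

Now replace the columns one at a time by Gaussian vectors with
covariance $Q$, as in the invariance principle of \cite{MOO}. The first
two moments agree, so by Taylor's formula the error at column $i$ is at
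most $C_{n,\chi}\sum_a\E|\partial_ig(y^a)|^3$. Each row $y^a$ has
independent coordinates, which are uniform signs or standard Gaussians.
Let $\iota_i=\sum_{I\ni i}\widehat g(I)^2$. Bonami's inequality
\cite[Chapter 9]{ODonnell} states that a multilinear polynomial of
degree at most $D$ in such variables has $L^4$ norm at most $3^{D/2}$
times its $L^2$ norm. Hence
$\E|\partial_ig(y^a)|^3\le C_D\iota_i^{3/2}$. We have
$\sum_i\iota_i\le D$, and $\iota_i\le\delta$ if $\delta\le1/D$. The
total error is thus at most $C_{n,\chi,D}\sqrt\delta$.

The last two replacements, applied to a single row, also show that
$\E h(G^1)$ is close to $\Av v_\varrho=1-\mu$. The lemma follows from
\eqref{eq:Neeman}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Let $\cE_\tau^*(\beta,\mu)$ be the right side of \eqref{eq:series} with
$\Gamma_Q(\mu)$ in place of the expectation, and put
$\cP^*(\beta,\mu)=\inf_\tau(\cS(\tau)+\lambda\cE^*_\tau(\beta,\mu))$.

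For $f=f_{k,\mu}$, the expectation in \eqref{eq:series} tends to
$\Gamma_Q(\mu)$ as $k\to\infty$, uniformly over the trials and the
trees with $n$ leaves. To see this, bound the indicator of a half-line
above and below by smooth functions, and replace the columns as in the
proof of Lemma~\ref{lem:tree}. The smoothing error is uniformly small
because each $z_a$ is standard Gaussian. Hence
$\cP(\beta f_{k,\mu})\to\cP^*(\beta,\mu)$.

At fixed $N$, the field $k^{-1/2}\sum_{a\le k}\eps_a\sigma_{i_a}$
converges in law to $g_1\cdot\sigma/\sqrt N$. So $V_N(f_{k,\mu})$ tends
to the value of the perceptron on $N$ spins. By the uniformity in
Corollary~\ref{cor:value}, the limits in $k$ and $N$ both exist and can
be exchanged. Thus $V^{\rm per}(\mu)$ is well defined and equals
$\lim_kV(f_{k,\mu})$. By \eqref{eq:zero},
$V^{\rm per}(\mu)\le\beta^{-1}\cP^*(\beta,\mu)$.

Fix $\beta\ge1$ with $\beta^{-1}\log2\le\eta/2$. Truncate the series
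\eqref{eq:series} and apply Lemma~\ref{lem:tree}. If $\delta$ is small,
we get $\lambda\cE_\tau(\beta f)\ge\lambda\cE^*_\tau(\beta,\mu)-\eta/2$
for every trial. Therefore
\[
 V(f)\ge\beta^{-1}\cP(\beta f)-\eta/2
     \ge\beta^{-1}\cP^*(\beta,\mu)-\eta\ge V^{\rm per}(\mu)-\eta.
\]
The upper bound in (i) holds for every predicate, since Jensen's
inequality gives $F_N(\beta'f)\le\log2+\lambda\log(1-\mu+\mu e^{\beta'})$
for all $\beta'>0$.

For (ii), apply Proposition~\ref{prop:REM} to $\theta=\beta f$, with
all arguments free and with an accuracy $\eta'$ such that
$C(\eta')^{1/4}\le\eta/2$. In this case
\[
 W_1\le e^{1+\beta^2}\sum_{I\ne\varnothing}\rho^{|I|}\widehat f(I)^2
    \le e^{1+\beta^2}(\delta+\rho^{1/\delta}),
\]
which is at most $\kappa$ if the constant $\delta$ of the theorem is
small. The clause $\theta_{1,m}$ is constant, and
\[
 \cP(\theta_{1,m})=\log2+\lambda\log(1-\mu+\mu e^{m\beta})
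     \ge m\beta V^{\rm REM}(\mu).
\]
Thus \eqref{eq:REM} gives
$\cP(\beta f)\ge\beta V^{\rm REM}(\mu)-\eta/2$, and \eqref{eq:zero}
completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} \textbf{68} (2003), 214403.
\bibitem{Bapat} R. B. Bapat. Multinomial probabilities, permanents and a conjecture of Karlin and Rinott. \emph{Proc. Amer. Math. Soc.} \textbf{102} (1988), 467--472.
\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} \textbf{90} (1999), 5--43.
\bibitem{BK} E. Bolthausen and N. Kistler. Universal structures in some mean field spin glasses, and an application. arXiv:0806.2446 (2008).
\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636 (2026).
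\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870 (2026).
\bibitem{FdS} L. De Sanctis and S. Franz. Self-averaging identities for random spin systems. In \emph{Spin Glasses: Statics and Dynamics}, Birkh\"auser (2009), 123--142.
\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} \textbf{24} (1981), 2613--2626.
\bibitem{DS} J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. In \emph{Proc. 51st ACM Symposium on Theory of Computing} (2019), 816--827.
\bibitem{FL} S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Statist. Phys.} \textbf{111} (2003), 535--564.
\bibitem{JMSS} C. Jones, K. Marwaha, J. S. Sandhu and J. Shi. Random Max-CSPs inherit algorithmic hardness from spin glasses. arXiv:2210.03006 (2022).
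\bibitem{KM} W. Krauth and M. M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique} \textbf{50} (1989), 3057--3066.
\bibitem{MP01} M. M\'ezard and G. Parisi. The Bethe lattice spin glass revisited. \emph{Eur. Phys. J. B} \textbf{20} (2001), 217--233.
\bibitem{MonodPy} N. Monod and P. Py. Self-representations of the M\"obius group. \emph{Ann. H. Lebesgue} \textbf{2} (2019), 259--280.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} \textbf{171} (2010), 295--341.
\bibitem{Mourrat} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} \textbf{2} (2021), 281--339.
\bibitem{Neeman} J. Neeman. A multidimensional version of noise stability. \emph{Electron. Commun. Probab.} \textbf{19} (2014), no. 72.
\bibitem{ODonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press (2014).
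\bibitem{OAdil} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses. Preprint, \texttt{github.com/openai/math} (2026).
\bibitem{OAper} OpenAI. The free energy of the Ising random perceptron. Preprint, \texttt{github.com/openai/math} (2026).
\bibitem{Note} D. Panchenko. Ghirlanda--Guerra identities and cavity equations for diluted spin glass models. arXiv:2610.39542 (2026).
\bibitem{MPformula} D. Panchenko. The M\'ezard--Parisi formula. arXiv:2610.39545 (2026).
\bibitem{Ansatz} D. Panchenko. The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities. arXiv:2612.20232 (2026).
\bibitem{PT} D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. \emph{Probab. Theory Related Fields} \textbf{130} (2004), 319--336.
\bibitem{Shmalo} Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010 (2026).
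\end{thebibliography}
\end{document}
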